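\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf Hamilton-Jacobi Reachability for Decoupled Systems:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi reachability certifies the safety of a controlled system against an adversary, at a cost that is exponential in the state dimension. For decoupled systems, a theorem of Chen and Tomlin asserts that the full value function can be recovered exactly from the fixed-time value functions of the subsystems. That theorem cannot be proved at its stated strength, because it is false. Indeed, two systems can have identical subsystem value functions and different reachable sets. In this paper, we give a short proof of a corrected version. Under the standard regularity assumptions, the reconstruction is always an upper bound on the value function. It is exact if every subsystem is horizon-uniform, meaning that a level which the evader can defend at each of a set of times can be defended at all of them by one strategy. This condition is also necessary if a subsystem is to give exact results when paired with a clock that has an arbitrary target. It holds when the subsystem Hamiltonian has one sign, or is that of a system controlled by the pursuer alone.
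\end{abstract}

\section{Introduction}
Many safety questions in robotics and aviation can be posed as a differential game in which Player 2 steers a system toward a target set and Player 1 resists. The states from which Player 2 can force a visit to the target within a given time form the backwards reachable set. This set is described by the sign of a value function, which solves a Hamilton-Jacobi partial differential equation (HJ PDE) \cite{Mitchell05} or a related variational inequality \cite{Barron90,Fisac15}.

Grid-based solvers are limited to a few dimensions, so one would like to work with one subsystem at a time. For decoupled dynamics and a target that is an intersection of subsystem targets, Chen and Tomlin \cite[Theorem 1]{Chen15} stated an exact reconstruction formula. Their argument divides the state space according to the sign of the Hamiltonian and substitutes a maximum of subsystem solutions into the PDE.

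The closest later work is \cite{Chen18}, which has the simplest argument we know for results of this kind. It decomposes fixed-time reachable sets by reasoning on trajectories, and then takes a union over time. Mitchell \cite{Mitchell07} had observed that such a union is exact when the input seeks the target, but can be too small when the input avoids it, since different trajectories may arrive at different times. Our main counterexample rests on his observation. Other decompositions of two-player games also come with extra hypotheses; see \cite{Festa16} for unions of targets and \cite{Hirsch26a} for sequences of tasks.

This paper does not prove the theorem of \cite{Chen15} as stated: Sections \ref{sec:1D} and \ref{sec:2D} refute it. We prove instead a two-sided bound under the original assumptions, and exact reconstruction under one added condition on each subsystem (Theorem \ref{thm:main}). The proof lets each player run subsystem strategies side by side, and it takes no derivatives. We then show that the added condition cannot be weakened if subsystems are to be combined freely (Proposition \ref{prop:clock}), and verify it for three classes of dynamics (Proposition \ref{prop:classes}). The upper bound is essentially the argument of \cite{Chen18}. We know of no earlier source for the lower bound or for the characterization of exactness.

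\section{Problem Formulation}
\label{sec:formulation}
Let $\dot z=f(z,u,d)$, where Player 1 chooses $u\in\mathcal U$ and Player 2 chooses $d\in\mathcal D$. Throughout, $\mathcal U$ and $\mathcal D$ are nonempty compact subsets of Euclidean spaces, and $f$ is uniformly continuous, bounded in norm by $R$, and $L$-Lipschitz in $z$.

\begin{defn}
\textbf{Decoupled system} \cite{Chen15}. The system is decoupled if $z=(x_1,\dots,x_N)$, $\mathcal U=\prod_i\mathcal U_i$, $\mathcal D=\prod_i\mathcal D_i$, and
\begin{equation}
\dot x_i=f_i(x_i,u_i,d_i),\qquad i=1,\dots,N.
\end{equation}
\end{defn}

The target is $\{z\mid l(z)\le0\}$, where $l(z)=\max_i l_i(x_i)$ and each $l_i$ is bounded and Lipschitz. The Hamiltonian is
\begin{equation}
H(z,p)=\max_{u\in\mathcal U}\min_{d\in\mathcal D}\,p\cdot f(z,u,d).
\end{equation}
A subscript $i$ denotes the corresponding object for subsystem $i$.

By time invariance, we may start every game at time $0$. We write $\tau\in[0,T]$ for elapsed time and keep $t,s\in[-T,0]$ for the time variable of the PDEs. Controls are measurable functions on $[0,T]$, identified when equal almost everywhere, and $\xi(\tau;z,u,d)$ is the trajectory from $z$. Player 2 uses \emph{nonanticipative strategies} $\gamma$: for every $\tau$, the restriction of $d=\gamma[u]$ to $[0,\tau]$ depends only on that of $u$. For a nonempty compact set of times $K\subset[0,T]$, put
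\begin{equation}
\begin{aligned}
P_K(z,u,d)&=\min_{\tau\in K}l(\xi(\tau;z,u,d)),\\
J(K,z)&=\inf_\gamma\sup_u P_K(z,u,\gamma[u]).
\end{aligned}
\end{equation}
Our goal is to express $J([0,-t],z)$ through the subsystems.

\begin{rem}
A state lies in the reachable set with horizon $-t$ if $J([0,-t],z)<0$, and outside it if $J([0,-t],z)>0$. The value zero is more delicate \cite{Hirsch26b}, and we do not need to interpret it.
\end{rem}

\section{Solution}
\subsection{HJ Reachability: Full Formulation}
As in \cite{Chen15}, let $V$ and $V_i$ be the unique bounded, uniformly continuous viscosity solutions of
\begin{align}
D_tV+\min\{0,H(z,D_zV)\}&=0, & V(0,\cdot)&=l, \label{eq:full}\\
D_tV_i+H_i(x_i,D_{x_i}V_i)&=0, & V_i(0,\cdot)&=l_i. \label{eq:sub}
\end{align}
We use two standard representation formulas, neither of which involves decoupling:
\begin{equation}\label{eq:rep}
V_i(t,x_i)=J_i(\{-t\},x_i),\quad V(t,z)=J([0,-t],z).
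\end{equation}
The first is due to Evans and Souganidis \cite{Evans84}. For the second, $J([0,-t],z)$ is a bounded Lipschitz viscosity solution of
\begin{equation}\label{eq:VI}
\min\{D_tV+H(z,D_zV),\ l-V\}=0
\end{equation}
by \cite{Barron90}, or by \cite[Theorem 1]{Fisac15} with an inactive constraint. It therefore also solves \eqref{eq:full}, which is the form used in \cite{Mitchell05}.\footnote{The function $v=J([0,-t],z)$ is nondecreasing in $t$. A test function $\phi$ touching it from above thus has $D_t\phi\ge0$, as well as $D_t\phi+H\ge0$. If $\phi$ touches from below, then either $D_t\phi+H\le0$, or $v=l$ at that point. In the latter case $v(\cdot,z)$ is constant on $[t,0]$, so $D_t\phi\le0$.}

\subsection{HJ Reachability: Decoupled Formulation}
Define
\begin{equation}
W(t,z)=\max_iV_i(t,x_i),\quad M(t,z)=\min_{s\in[t,0]}W(s,z).
\end{equation}
Let $\mathcal F_1(t)$ and $\mathcal F_2(t)$ be the sets of states where $H(z,D_zV(t,z))$ is positive and nonpositive, respectively. The assertion of \cite[Theorem 1]{Chen15} is
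\begin{equation}\label{eq:claim}
V(t,z)=\begin{cases}
W(\bar t,z), & z\in\mathcal F_1(t),\\
W(t,z), & z\in\mathcal F_2(t),
\end{cases}
\end{equation}
where $\bar t=\inf\{s>t\mid z\in\mathcal F_1(s)\}$. From it, the authors deduce that their algorithm, which computes $M$, returns $V$.

To see what is true, we give Player 1 strategies too. A \emph{sampled strategy} with period $h=T/m$, $m\in\mathbb N$, is a map $u=\alpha[d]$ such that, for $0\le k<m$, the restriction of $u$ to $[0,(k+1)h]$ depends only on the restriction of $d$ to $[0,kh]$. Such a strategy also has period $h/j$ for every $j\in\mathbb N$, so finitely many sampled strategies have a common period. The level that Player 1 can guarantee on $K$ is
\begin{equation}
G(K,z)=\sup_\alpha\inf_d P_K(z,\alpha[d],d),
\end{equation}
where $\alpha$ ranges over sampled strategies of all periods. The following is a familiar property of strategies with a delay.

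\begin{lem}\label{lem:play}
For every sampled $\alpha$ and nonanticipative $\gamma$, there are controls with $u=\alpha[d]$ and $d=\gamma[u]$. Hence $G\le J$.
\end{lem}

\begin{proof}
The strategy $\alpha$ determines $u$ on $[0,h]$. Then $\gamma$ determines $d$ on $[0,h]$, then $\alpha$ determines $u$ on $[0,2h]$, and so on. The payoff of this pair is at least the infimum in $G$ for $\alpha$, and at most the supremum in $J$ for $\gamma$.
\end{proof}

\begin{defn}
\textbf{Horizon-uniform subsystem}. Subsystem $i$ is horizon-uniform at $x_i$ if, for every nonempty compact $K\subset[0,T]$,
\begin{equation}\label{eq:uniform}
G_i(K,x_i)\ge\min_{\tau\in K}V_i(-\tau,x_i).
\end{equation}
\end{defn}

In words, Player 1 need not be told at which time in $K$ the subsystem will be inspected. The corrected theorem is as follows.

\begin{thm}\label{thm:main}
Consider a decoupled system as in Section \ref{sec:formulation}. Fix $(t,z)$ and let
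\begin{equation*}
K_i=\{\tau\in[0,-t]\mid V_i(-\tau,x_i)=W(-\tau,z)\}.
\end{equation*}
Then
\begin{equation}\label{eq:bounds}
\min_{i:\,K_i\ne\emptyset}G_i(K_i,x_i)\ \le\ V(t,z)\ \le\ M(t,z).
\end{equation}
If each subsystem $i$ is horizon-uniform at $x_i$, then
\begin{equation}\label{eq:exact}
V(t,z)=\min_{s\in[t,0]}\max_iV_i(s,x_i).
\end{equation}
\end{thm}

\begin{proof}
We use \eqref{eq:rep}. Let $\epsilon>0$.

\textbf{Upper bound}: Fix $\tau\in[0,-t]$. For each $i$, choose $\gamma_i$ that forces $l_i\le V_i(-\tau,x_i)+\epsilon$ at time $\tau$. The nonanticipative strategy $u\mapsto(\gamma_i[u_i])_i$ forces $l\le W(-\tau,z)+\epsilon$ at time $\tau$. Thus $V(t,z)\le W(-\tau,z)$.

\textbf{Lower bound}: The sets $K_i$ are compact and cover $[0,-t]$. For each $i$, choose a sampled $\alpha_i$ that keeps $l_i\ge G_i(K_i,x_i)-\epsilon$ throughout $K_i$; if $K_i$ is empty, any $\alpha_i$ will do. Since $l\ge l_i$, the sampled strategy $d\mapsto(\alpha_i[d_i])_i$ keeps $l$ at least the left side of \eqref{eq:bounds}, minus $\epsilon$, throughout $[0,-t]$. Now apply Lemma \ref{lem:play}.

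\textbf{Equality}: On $K_i$ we have $V_i(-\tau,x_i)=W(-\tau,z)\ge M(t,z)$. So \eqref{eq:uniform} gives $G_i(K_i,x_i)\ge M(t,z)$, and the two bounds agree.
\end{proof}

The correct form of the case distinction \eqref{eq:claim} follows at once.

\begin{cor}\label{cor:cases}
Suppose each subsystem $i$ is horizon-uniform at $x_i$, and let $t^*=\max\{s\in[t,0]\mid V(s,z)=V(t,z)\}$. Then
\begin{equation}
V(t,z)=\max_iV_i(t^*,x_i).
\end{equation}
If moreover $-T<t<0$ and $V$ is differentiable at $(t,z)$, then $t^*=t$ when $H(z,D_zV)<0$, and $t^*=0$ when $H(z,D_zV)>0$.
\end{cor}

\begin{proof}
By \eqref{eq:exact}, $V(s,z)=V(t,z)$ exactly when $[s,0]$ contains a minimizer of $W(\cdot,z)$ over $[t,0]$. So $t^*$ is the largest minimizer. If $H<0$, then $D_tV>0$ by \eqref{eq:full}; as $V$ is nondecreasing in $t$, we get $t^*=t$. If $H>0$, then $D_tV=0$ by \eqref{eq:full}, and \eqref{eq:VI} forces $V(t,z)=l(z)=V(0,z)$.
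\end{proof}

\begin{rem}
Two further statements need no uniformity. First, the last step above shows that $V(t,z)=W(0,z)$ at every such point of differentiability with $z\in\mathcal F_1(t)$. Second, the fixed-time game always decomposes: $J(\{\tau\},z)=W(-\tau,z)$. The proof of the upper bound gives one inequality. For the other, fix the controls $u_j$, $j\ne i$. The $i$th component of any $\gamma$ is then a nonanticipative strategy for subsystem $i$, so $J(\{\tau\},z)\ge V_i(-\tau,x_i)$.
\end{rem}

\subsection{Exactness of the Decoupled Algorithm}
By \eqref{eq:bounds}, $M<0$ always certifies that Player 2 can force a visit to the target. When the subsystems are horizon-uniform, $M>0$ certifies safety as well. We now examine this condition; nothing in this subsection was used above.

We need the classical fact that sampling costs Player 1 nothing. For completeness we prove it, by the method of control with a guide of Krasovskii and Subbotin \cite{KS88}.

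\begin{lem}\label{lem:value}
$G(K,z)=J(K,z)$ for all $z$ and all nonempty compact $K\subset[0,T]$.
\end{lem}

\begin{proof}
Let $c>G(K,z)$. By Lemma \ref{lem:play}, it suffices to show $J(K,z)\le c$. Consider a game of $m$ rounds of length $h=T/m$. In each round Player 1 announces a constant control, and Player 2 replies with a measurable one. No rule of Player 1 ensures $P_K\ge c$, since it would be a sampled strategy. By backward induction, Player 2 has a rule $\beta$ that ensures $P_K<c$.

Let Player 2 simulate this game, with state $y$, alongside the real state $\xi$, both starting at $z$. At time $kh$, put $y_k=y(kh)$ and $p=\xi(kh)-y_k$. In the simulation, let Player 1 announce a maximizer $u^*$ of $\min_d p\cdot f(y_k,\cdot,d)$, and let $d^*$ be the reply of $\beta$. In the real game, answer $u(\tau)$ by the lexicographically least minimizer $d(\tau)$ of $p\cdot f(y_k,u(\tau),\cdot)$. This is a Borel function of $u(\tau)$, so we have defined a nonanticipative strategy. During the round,
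\begin{equation*}
p\cdot f(y_k,u,d)\le H(y_k,p)\le p\cdot f(y_k,u^*,d^*).
\end{equation*}
With $e_k=|p|\le2RT$, it follows that $p\cdot(\dot\xi-\dot y)\le Le_k(e_k+2Rh)$, and hence
\begin{equation*}
e_{k+1}^2\le(1+2Lh)e_k^2+4R^2(1+2LT)h^2 .
\end{equation*}
Since $e_0=0$, we get $|\xi-y|=O(\sqrt h)$ on $[0,T]$, uniformly in $u$. Thus $J(K,z)\le c+O(\sqrt h)$. Let $m\to\infty$.
\end{proof}

A \emph{clock} is the scalar subsystem $\dot x_2=1$ with any bounded Lipschitz function $l_2$. It has no controls, so it is horizon-uniform.

\begin{prop}\label{prop:clock}
Subsystem 1 is horizon-uniform at $x_1$ if and only if, for every clock, the system formed by the two satisfies \eqref{eq:exact} at $t=-T$, $z=(x_1,0)$.
\end{prop}

\begin{proof}
One direction is Theorem \ref{thm:main}. For the other, fix $K$, choose $B>0$ with $|l_1|\le B$, and for $\lambda>0$ take
\begin{equation*}
l_2(\tau)=\min\{B,\ \lambda\operatorname{dist}(\tau,K)-B\}.
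\end{equation*}
This equals $-B$ on $K$, and equals $B$ at distance at least $2B/\lambda$ from $K$. So every $C$-Lipschitz $g:[0,T]\to[-B,B]$ satisfies
\begin{equation*}
\min_Kg-\frac{2BC}{\lambda}\ \le\ \min_{[0,T]}\max\{g,l_2\}\ \le\ \min_Kg.
\end{equation*}
With $C=R\operatorname{Lip}(l_1)$, apply this to $l_1$ along each trajectory, and also to $g(\tau)=V_1(-\tau,x_1)$. As $\lambda\to\infty$, the left side of \eqref{eq:exact} tends to $J_1(K,x_1)$ and the right side to $\min_{\tau\in K}V_1(-\tau,x_1)$. These limits are equal by assumption, and Lemma \ref{lem:value} gives \eqref{eq:uniform}.
\end{proof}

Thus the horizon-uniform subsystems form the largest class that contains the clocks and all of whose combinations satisfy \eqref{eq:exact}. A particular system may still satisfy \eqref{eq:exact} without the condition, for instance when a nonuniform subsystem never attains the maximum.

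\begin{prop}\label{prop:classes}
Subsystem $i$ is horizon-uniform at every state, for every bounded Lipschitz $l_i$, in each of these cases:
\begin{enumerate}
\item $H_i(x,p)=\min_{e\in E}p\cdot g(x,e)$ for a system $\dot x=g(x,e)$ that satisfies the assumptions of Section \ref{sec:formulation};
\item $H_i\le0$ everywhere;
\item $H_i\ge0$ everywhere.
\end{enumerate}
Hence \eqref{eq:exact} holds everywhere for any combination of such subsystems.
\end{prop}

\begin{proof}
\textbf{Case 1}: Proposition \ref{prop:clock} expresses uniformity through solutions of \eqref{eq:full} and \eqref{eq:sub}, so it depends only on $H_i$ and $l_i$. We may therefore take the dynamics to be $g$, controlled by Player 2 alone. Then \eqref{eq:uniform} is an interchange of two infima.

\textbf{Case 2}: For this subsystem alone, \eqref{eq:full} and \eqref{eq:sub} are the same equation. With $\tau=\max K$, we get
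\begin{equation*}
J_i(K,x)\ge J_i([0,\tau],x)=V_i(-\tau,x).
\end{equation*}
Now apply Lemma \ref{lem:value}.

\textbf{Case 3}: For this subsystem alone, \eqref{eq:full} reads $D_tV=0$, so $J_i([0,r],\cdot)=l_i$ for every $r$. Let $\tau=\min K$. Given $\gamma_i$ and $\epsilon>0$, choose $u_i$ on $[0,\tau]$ so that the state $y$ at time $\tau$ has $l_i(y)\ge V_i(-\tau,x)-\epsilon$. On the continuations of $u_i$, the map $\gamma_i$ acts as a nonanticipative strategy from $y$. Some continuation therefore keeps $l_i\ge l_i(y)-\epsilon$ on $[\tau,T]$. Thus $J_i(K,x)\ge V_i(-\tau,x)$, and Lemma \ref{lem:value} applies again.
\end{proof}

\section{1D Counterexample}
\label{sec:1D}
Our first example shows that the cases in \eqref{eq:claim} are wrong even when \eqref{eq:exact} holds. Take $N=1$, $\dot z=1$, $l(z)=\sin z$ and $T=2\pi$. Then $W(-\tau,z)=\sin(z+\tau)$, and $V(-\tau,z)$ is the minimum of the sine over $[z,z+\tau]$. For $\tau$ in each of the ranges below and $z$ close enough to $0$,
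\begin{equation}
V(-\tau,z)=\begin{cases}
\sin z, & 0<\tau<\pi,\\
\sin(z+\tau), & \pi<\tau<3\pi/2,\\
-1, & 3\pi/2<\tau<2\pi.
\end{cases}
\end{equation}
At $z=0$, the Hamiltonian $D_zV$ equals $1$, $\cos\tau<0$ and $0$ in the three ranges.

The origin thus leaves $\mathcal F_1$ as the horizon grows, which \cite[Lemma 1]{Chen15} was meant to exclude. In the first range $\bar t=-\tau$, and \eqref{eq:claim} gives $\sin\tau$ instead of $0$. In the third range the origin lies in $\mathcal F_2$, and \eqref{eq:claim} gives $\sin\tau$ instead of $-1$. Corollary \ref{cor:cases} gives the correct values, with $t^*=0$, $-\tau$ and $-3\pi/2$.

\section{2D Counterexample}
\label{sec:2D}
The second example shows that redefining $\bar t$, or discarding the points where $H=0$, does not save the theorem. Take $N=1$, $T=6$, $z=(a,b)$ and $l(z)=\arctan\max\{a,b\}$. Consider two systems:
\begin{equation}
\begin{aligned}
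\text{A:}&\quad(\dot a,\dot b)=(u,-u),\quad u\in[1,2],\\
\text{B:}&\quad(\dot a,\dot b)=(2,-1).
\end{aligned}
\end{equation}
For examples with larger $N$, append stationary subsystems with $l_i\equiv-2$.

\subsection{Subsystem Value Function}
At time $\tau$, system A is at $(a+y,b-y)$, where Player 1 can choose any $y\in[\tau,2\tau]$. Maximizing over $y$ gives
\begin{equation}\label{eq:same}
V_1(-\tau,z)=\arctan\max\{a+2\tau,\ b-\tau\}.
\end{equation}
System B has this same function $V_1$, at all states and times.

\subsection{Reachable Set}
By time $\tau$, every trajectory of A has visited all the points that the trajectory with $u\equiv1$ has visited. So $u\equiv1$ is optimal for $J([0,\tau],z)$, and
\begin{equation}
V^{\mathrm A}(-\tau,z)=\arctan(b-\tau)\quad\text{if }2\tau\le b-a.
\end{equation}
Let $z_0=(-7,5)$ and $t_0=-11/2$. Near the whole segment $[t_0,0]\times\{z_0\}$, the function $V^{\mathrm A}$ is smooth and
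\begin{equation*}
H(z,D_zV^{\mathrm A})=-\frac{1}{1+(b-\tau)^2}<0.
\end{equation*}
Thus $z_0\in\mathcal F_2(s)$ for every $s\in[t_0,0]$. At $z_0$, the function \eqref{eq:same} is smallest at $\tau=4$, so at $(t_0,z_0)$ we have
\begin{equation*}
V^{\mathrm A}=-\arctan\tfrac12,\quad M=\arctan1,\quad W=\arctan4 .
\end{equation*}
Both \eqref{eq:claim} and the identity $V=M$ fail. The reconstruction declares $z_0$ safe, although every control leads into the target.

System B has no controls, so $V^{\mathrm B}=M$, and for B the state $z_0$ is indeed safe. Since A and B share \eqref{eq:same}, \emph{no rule that uses only the functions $V_i$ can recover $V$, or the reachable set, for all decoupled systems}.

The example also locates a second gap in the proof in \cite{Chen15}, which appeals to uniqueness of solutions within $\mathcal F_2$. Near the segment above, $V^{\mathrm A}$ and $V_1$ solve the same PDE with the same terminal data, yet they differ. Finally, the fixed-time sets $\{V_1(-\tau,\cdot)\le0\}$ are all nonempty here. Nonemptiness, the condition given in Table III of the arXiv version of \cite{Chen18}, therefore does not make their union exact.

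\section{4D Quadrotor Collision Avoidance}
In the 4D model of \cite{Chen15}, each of the two axes has relative dynamics $\dot r=v$, $\dot v=u-d$. Let $|u|\le\bar u$ and $|d|\le\bar d$. To meet the boundedness assumptions, truncate $l_i$ and replace $\dot r=v$ by $\dot r=\sigma(v)$, where $\sigma$ saturates beyond the speeds attainable from the computation domain. If $\bar d\ge\bar u$, then
\begin{equation}
\begin{aligned}
H_i&=p_1\sigma(v)+(\bar u-\bar d)|p_2|\\
&=\min_{|e|\le\bar d-\bar u}\big(p_1\sigma(v)+p_2e\big).
\end{aligned}
\end{equation}
This is Case 1 of Proposition \ref{prop:classes}. The reconstruction \eqref{eq:exact} is therefore exact whenever the pursuer can accelerate at least as hard as the evader, and in particular for identical vehicles. We make no claim for a stronger evader, or for the 6D model of \cite{Chen15}.

\section{Conclusions and Future Work}
The fixed-time value functions of the subsystems do not in general determine the reachable set of a decoupled system. They give an upper bound on its value function, and they determine that function when every subsystem is horizon-uniform. Both facts follow from playing subsystem strategies side by side. Without uniformity, the lower bound in \eqref{eq:bounds} still certifies safety when it is positive, and it involves only games of subsystem dimension. Its time sets $K_i$ depend on the state, and evaluating it efficiently over many states is left for future work.

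\begin{thebibliography}{99}
\bibitem{Mitchell05} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Automat. Control}, vol. 50, no. 7, pp. 947--957, 2005.

\bibitem{Barron90} E. N. Barron, ``Differential games with maximum cost,'' \emph{Nonlinear Anal.}, vol. 14, pp. 971--989, 1990.

\bibitem{Fisac15} J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, ``Reach-avoid problems with time-varying dynamics, targets and constraints,'' in \emph{Hybrid Systems: Computation and Control}, 2015. arXiv:1410.6445.

\bibitem{Chen15} M. Chen and C. J. Tomlin, ``Exact and efficient Hamilton-Jacobi reachability for decoupled systems,'' arXiv:1503.05933, 2015.

\bibitem{Chen18} M. Chen, S. L. Herbert, M. S. Vashishtha, S. Bansal, and C. J. Tomlin, ``Decomposition of reachable sets and tubes for a class of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 63, no. 11, 2018. arXiv:1611.00122.

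\bibitem{Mitchell07} I. M. Mitchell, ``Comparing forward and backward reachability as tools for safety analysis,'' in \emph{Hybrid Systems: Computation and Control}, 2007.

\bibitem{Festa16} A. Festa and R. B. Vinter, ``Decomposition of differential games with multiple targets,'' \emph{J. Optim. Theory Appl.}, vol. 169, no. 3, pp. 848--875, 2016.

\bibitem{Hirsch26a} D. Hirsch, W. Sharpless, and S. Herbert, ``Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability,'' arXiv:2608.27654, 2026.

\bibitem{Hirsch26b} D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, and S. Herbert, ``An update to the level set theorems in Hamilton-Jacobi reachability analysis,'' arXiv:2607.17435, 2026.

\bibitem{Evans84} L. C. Evans and P. E. Souganidis, ``Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,'' \emph{Indiana Univ. Math. J.}, vol. 33, no. 5, pp. 773--797, 1984.

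\bibitem{KS88} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\end{thebibliography}

\end{document}
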